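\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\UACV}{{\rm UACV}}
\newcommand{\ER}{{\rm ER}}
\newcommand{\Tr}{{\rm Trace}}
\newcommand{\tk}{\hat\theta}
\newcommand{\tki}{\hat\theta_{-i}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{A short proof of the universal approximate cross-validation formula for regular M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf ABSTRACT.}
An estimator may be fitted with one loss and judged with another. Commenges, Proust-Lima, Samieri and Liquet approximated the resulting leave-one-out criterion, up to $O_p(n^{-2})$, by the training error plus a trace term. They called this approximation UACV. We give a proof in which the leave-one-out estimators are never expanded. The $i$th terms of the exact and approximate criteria are two values of one scalar function, whose gradient is of order $1/n$ on a segment of length of order $1/n$. We assume iid observations, a fixed number of parameters, a standard consistency condition, a positive definite limiting Hessian, and smooth losses with locally dominated derivatives. Convexity is not needed. Averaging over $i$ uses one mixed moment condition, which the original statement omits; a Poisson example shows that it cannot be dropped. With finite variances, the same device gives the asymptotic normality of UACV and of differences of UACV. The original variance formula needs a correction when the two losses have different optima.

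\section{Introduction}

Leave-one-out cross-validation (CV) calls for $n$ fits, but it has long been known that one fit nearly suffices. \citet{Stone} argued that the cross-validated loglikelihood behaves like the maximized loglikelihood corrected by a trace, which links it to the criterion of \citet{Akaike}. \citet{CPSL} allowed the loss used for estimation to differ from the loss used for assessment. They defined a universal approximate cross-validation criterion (UACV), and their main result is
\begin{equation}\label{main}
\CV=\UACV+O_p(n^{-2}).
\end{equation}
Their derivation starts from the asymptotic normality of the estimator and expands the leave-one-out estimating equation. It then improves the order of the remainder by substitution, exchanges the inverse leave-one-out Hessian for the full-sample one, and inserts the result in an expansion of the assessment loss.

The later proofs known to us also begin by approximating the leave-one-out estimator. \citet{Beirami} compare it with a Newton step, on compact sample and parameter spaces. \citet{Giordano} compare it with the infinitesimal jackknife; see also \citet{Kuchibhotla}. \citet{Wilson} obtain deterministic $O(n^{-2})$ bounds under a global curvature condition, in two stages: from CV to the Newton step, and from the Newton step to the infinitesimal jackknife. \citet{Daehlen} derive a trace formula for Z-estimators and general assessment losses, again through an expansion of the estimator.

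The aim of this paper is to prove (\ref{main}) without this step. We subtract from the assessment loss a linear combination of the leave-one-out estimating equations. This leaves CV unchanged, produces the trace term exactly, and makes the loss almost stationary, so that the mean value theorem finishes the proof. The device itself is old. It is the adjoint correction of numerical analysis \citep{Pierce}, and it is close to the orthogonalized scores of \citet{Neyman}. Our contribution is to recognize UACV as an instance of it. We also give a short counting argument which places all $n$ leave-one-out estimators near the limit simultaneously, without convexity.

Two points in the 2012 text, to which all our comments refer, have to be amended. First, (\ref{main}) is obtained there by averaging $n$ remainders which are each $O_p(n^{-2})$. We prove the termwise statement under the classical conditions (A1 and A2 below). The averaged statement is false under these conditions alone, and we prove it under an additional moment condition (A3). Second, the asymptotic variance given there is correct when UACV is centered at the risk of the fitted distribution, but not in general for the stated centerings. The right variance for the latter was found for CV, with strictly convex estimating losses, by \citet{Austern}.

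Section 2 contains the whole proof of (\ref{main}). Section 3 treats particular cases, including the example which shows the need for a moment condition. Section 4 deals with the asymptotic distribution and the tracking interval, and section 5 is a brief conclusion.

\section{The approximation formula}
\subsection{The two criteria and the assumptions}

Let $Y,Y_1,Y_2,\ldots$ be iid and let $(g^\theta)_{\theta\in\Theta}$, $\Theta\subset\mathbb R^p$, be a model, which may be misspecified. The estimating loss is $\phi(\theta,y)$. The assessment loss is $\psi(\theta,y)$, short for $\psi(g^\theta,y)$. A subscript $i$ on a function of $y$ denotes evaluation at $Y_i$. Derivatives are taken in $\theta$, and $\|\cdot\|$ is the Euclidean or operator norm. For $n\ge2$ put
$$\Phi=\avg\phi_i,\qquad \Phi_{-i}=\frac1{n-1}\sum_{j\ne i}\phi_j,\qquad \Psi=\avg\psi_i,$$
so that
\begin{equation}\label{rel}
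n\Phi=(n-1)\Phi_{-i}+\phi_i .
\end{equation}
Let $\tk$ and $\tki$ minimize $\Phi$ and $\Phi_{-i}$ over $\Theta$. We take for granted that these minimizers exist and that the quantities considered are measurable. With
$$H=\nabla^2\Phi(\tk),\qquad v_i=\nabla\psi_i(\tk),\qquad d_i=\frac{\nabla\phi_i(\tk)}{n-1},\qquad K=\avg v_id_i^T,$$
the two criteria are
$$\CV=\avg\psi_i(\tki),\qquad \UACV=\Psi(\tk)+\Tr(H^{-1}K).$$
Thus $\CV-\UACV$ is the mean of the errors
$$e_i=\psi_i(\tki)-\psi_i(\tk)-d_i^TH^{-1}v_i .$$

We use the following assumptions.
\begin{description}
\item[A1 (consistency).] The risk $\E\phi(\theta,Y)$ has a finite minimum at an interior point $\theta_0$ of $\Theta$. For every open ball $U$ centered at $\theta_0$, as $k\to\infty$,
$$\pi_k=\Pp\Big[\sum_{j=1}^k\{\phi_j(\theta)-\phi_j(\theta_0)\}\le0\ \text{ for some }\theta\in\Theta\setminus U\Big]\to0 .$$
\item[A2 (smoothness).] On an open ball $U_0\subset\Theta$ centered at $\theta_0$, $\phi$ has three derivatives and $\psi$ has two, with
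$$\|\nabla\phi\|\le a,\quad\|\nabla^2\phi\|\le b,\quad\|\nabla^3\phi\|\le m,\quad\|\nabla\psi\|\le c,\quad\|\nabla^2\psi\|\le c,$$
where $a,b,m,c$ are integrable functions of $y$. The matrix $H_0=\E\nabla^2\phi(\theta_0,Y)$ is positive definite.
\item[A3 (mixed moment).] The function $z=ac(1+a+b)$ is integrable.
\end{description}

For their regularity conditions \citet{CPSL} refer to \citet{vdV}. The hypotheses of his consistency theorem (Theorem 5.7) are that $\Phi$ converges to the risk uniformly in probability, and that outside each $U$ the risk exceeds its minimum by a positive gap. They imply A1 at once. The part of A2 which concerns $\phi$ follows from his classical conditions for asymptotic normality (Theorem 5.41). These make the third derivative dominated, the first two integrable at $\theta_0$, and $H_0$ nonsingular, hence positive definite at a minimum. A3 holds, for instance, if $a$, $b$ and $c$ have third moments.

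Let $3\lambda$ be the smallest eigenvalue of $H_0$ and let $\mu=1+\E\{b(Y)+m(Y)\}$. Fix an open ball $U\subset U_0$ with center $\theta_0$ and radius at most $\lambda/\mu$. Let $\Omega_n$ be the event that
\begin{enumerate}
\item[(i)] $\nabla^2\Phi\succeq\lambda I$, $\|\nabla^2\Phi\|\le\mu$ and $\|\nabla^3\Phi\|\le\mu$ throughout $U$;
\item[(ii)] $\tk,\tk_{-1},\ldots,\tk_{-n}$ all belong to $U$.
\end{enumerate}
We first bound the $e_i$ on $\Omega_n$, and then check that $\Pp(\Omega_n)\to1$.

\subsection{One function for both criteria}\label{core}

On $\Omega_n$ the minimizers are interior, so $\nabla\Phi(\tk)=0$ and $\nabla\Phi_{-i}(\tki)=0$. By (\ref{rel}), $\nabla\Phi_{-i}(\tk)=-d_i$. Define
$$L_i(\theta)=\psi_i(\theta)-w_i^T\nabla\Phi_{-i}(\theta),\qquad w_i=H^{-1}v_i .$$
Then $L_i(\tki)=\psi_i(\tki)$ is the $i$th term of CV, and $L_i(\tk)=\psi_i(\tk)+w_i^Td_i$ is the $i$th term of UACV. Write $\delta_i=\tki-\tk$. By the mean value theorem, for some $\theta$ on the segment from $\tk$ to $\tki$,
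\begin{equation}\label{mvt}
e_i=L_i(\tki)-L_i(\tk)=\delta_i^T\nabla L_i(\theta).
\end{equation}

Both factors are of order $1/n$. For the first, (i) and (\ref{rel}) give the usual stability inequality \citep[as in][]{Bousquet,Wilson}:
\begin{equation}\label{stab}
\lambda\|\delta_i\|^2\le\delta_i^T\{\nabla\Phi(\tki)-\nabla\Phi(\tk)\}=\frac1n\,\delta_i^T\nabla\phi_i(\tki).
\end{equation}
Hence $\|\delta_i\|\le a_i/(\lambda n)$. For the second, (\ref{rel}) and $Hw_i=v_i$ give
$$\nabla L_i(\theta)=\{\nabla\psi_i(\theta)-v_i\}-\{\nabla^2\Phi(\theta)-H\}w_i-\frac{\nabla^2\Phi(\theta)-\nabla^2\phi_i(\theta)}{n-1}\,w_i .$$
Since $\|w_i\|\le c_i/\lambda$, the three terms have norms at most $c_i\|\delta_i\|$, $\mu c_i\|\delta_i\|/\lambda$ and $2(\mu+b_i)c_i/(\lambda n)$. Multiplying the two bounds, we find that on $\Omega_n$, for every $i$,
\begin{equation}\label{bound}
|e_i|\le\frac{a_ic_i}{\lambda^2n^2}\Big\{\Big(1+\frac\mu\lambda\Big)a_i+2\mu+2b_i\Big\}\le\frac{Cz_i}{n^2},
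\end{equation}
where $C=\lambda^{-2}\max(1+\mu/\lambda,\,2\mu)$.

\subsection{Localization of the leave-one-out estimators}\label{loc}

By the law of large numbers, with probability tending to one, $\nabla^2\Phi(\theta_0)\succeq2\lambda I$ and $n^{-1}\sum_i(b_i+m_i)\le\mu$. Given the radius of $U$, this implies (i). Also $\Pp(\tk\notin U)\le\pi_n\to0$.

For the $\tki$, a union bound would give $n\pi_{n-1}$, which need not be small. We split the sample instead. Call $S\subset\{1,\ldots,n\}$ \emph{bad} if $\sum_{j\in S}\{\phi_j(\theta)-\phi_j(\theta_0)\}\le0$ for some $\theta\in\Theta\setminus U$. Whenever a bad set is split into two parts, at least one part is bad, with the same $\theta$. If $\tki\notin U$, the set $\{1,\ldots,n\}\setminus\{i\}$ is bad, and hence so are at least half of its subsets. These make up a quarter of all subsets of $\{1,\ldots,n\}$. Markov's inequality, applied to the proportion of bad subsets, yields
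$$\Pp(\tki\notin U\text{ for some }i)\le4\sum_{k=0}^n\binom nk2^{-n}\pi_k .$$
This tends to zero, because $\pi_k\to0$ and the weight of each fixed $k$ tends to zero. Thus $\Pp(\Omega_n)\to1$.

Finally, under A3 the mean of the $z_i$ is $O_p(1)$, and we may average (\ref{bound}). We have proved the following.

\begin{theorem}\label{th1}
Under A1 and A2 there is a constant $C$ such that, with probability tending to one, $H$ is invertible and $|e_i|\le Cz(Y_i)/n^2$ for all $i\le n$. In particular $e_i=O_p(n^{-2})$ for each $i$. If A3 also holds, then
$$\CV=\Psi(\tk)+\Tr(H^{-1}K)+O_p(n^{-2}).$$
\end{theorem}

The expansion $\tki-\tk=H^{-1}d_i+O_p(n^{-2})$, on which the original proof rests, is now a special case: take for $\psi$ each coordinate of $\theta$.

\section{Particular cases}
\subsection{Other losses and incomplete observations}

The proof uses no relation between $\phi$ and $\psi$, and no structure on the sample space. So $Y_i$ may stand for whatever is recorded on subject $i$, including covariates and censoring indicators. Subject to A1--A3, Theorem \ref{th1} therefore covers the pairs of losses listed by \citet{CPSL}: profiled hierarchical likelihood, assessment on a coarsened variable, the continuous rank probability score, and continuous approximations of categorical data.

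\subsection{Maximum likelihood and the need for a moment condition}

When $\phi=\psi=-\log g^\theta$, UACV is a normalized Takeuchi criterion. Even in this case A3 cannot be dropped. Take the Poisson model, $\phi=\psi=\theta-y\log\theta+\log y!$ with $\theta>0$. Let $Y$ have any distribution on the positive integers with mean $\theta_0$ and finite variance.

By the law of large numbers, $\Phi$ is eventually larger at both ends of any small interval around $\theta_0$ than at $\theta_0$, and convexity then gives A1. A2 holds with $H_0=1/\theta_0$ and all four bounds proportional to $1+y$. The score has a finite variance, and A3 holds if $\E Y^3<\infty$.

Here $\tk=\bar Y$, $H=1/\bar Y$ and $\delta_i=(\bar Y-Y_i)/(n-1)=H^{-1}d_i$. With $x_i=-\delta_i/\bar Y<1$ and $x_+=\max(x,0)$, we obtain
$$e_i=Y_i\{-\log(1-x_i)-x_i\}\ge\tfrac12\,Y_i\,(x_i)_+^2 .$$
Almost surely $\bar Y\le2\theta_0$ for large $n$, and then
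$$n^2(\CV-\UACV)\ge\frac1{8\theta_0^2}\cdot\avg Y_i(Y_i-2\theta_0)_+^2 .$$
If $\E Y^3=\infty$, the right side tends to infinity almost surely. In this example, (\ref{main}) thus holds if and only if $\E Y^3<\infty$. We do not claim that A3 is necessary for every pair of losses.

\subsection{Penalized likelihood and maximum a posteriori estimators}

A penalty which does not depend on $n$ is simply part of $\phi$. Suppose now that all $n+1$ fits use the loss $\phi+J_n$. Assume that $J_n(\theta)\ge0$ is deterministic, that $J_n(\theta_0)\to0$, and that the first three derivatives of $J_n$ tend to zero uniformly on $U_0$. Up to an additive constant, this includes the maximum a posteriori estimator for a bounded prior density which is positive and of class $C^3$ near $\theta_0$.

Assume A2, and A3 with $a+1$ in place of $a$. Assume also A1 with a margin: for each $U$ there is an $\varepsilon>0$ such that $\pi_k\to0$ when ``$\le0$'' is replaced by ``$\le k\varepsilon$''. The hypotheses of van der Vaart recalled above give this, with $\varepsilon$ equal to half the gap.

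In section \ref{loc}, now call $S$ bad if the sum is at most $|S|\varepsilon$. The splitting property is unchanged. Once $J_n(\theta_0)\le\varepsilon$, a penalized minimizer outside $U$ makes its sample bad, so (ii) still has probability tending to one. So does (i), since the derivatives of $J_n$ vanish in the limit. Section \ref{core} is deterministic, and applies for large $n$ with the bounds $a+1$ and $b+1$. Hence (\ref{main}) holds, with $H$ and $d_i$ computed from the penalized loss.

\section{Asymptotic distribution and tracking intervals}

We return to a loss which does not depend on $n$. Assume A1 and A2, and suppose that $\psi(\theta_0,Y)$ and $\nabla\phi(\theta_0,Y)$ are square integrable. A3 is not needed. Let $R(\theta)=\E\psi(\theta,Y)$. By A2 we may differentiate under the expectation, so $\E\nabla\phi(\theta_0,Y)=0$ and $\nabla R=\E\nabla\psi$ on $U_0$. As in (\ref{stab}), on $\Omega_n$ we have
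$$\lambda\|\tk-\theta_0\|\le\|\nabla\Phi(\theta_0)\|=O_p(n^{-1/2}).$$

At this scale both criteria reduce to $\Psi(\tk)$. Indeed, the maximum of $n$ iid nonnegative integrable variables is $o_p(n)$, so
$$\max_i\|\nabla\phi_i(\tk)\|\le\max_i\|\nabla\phi_i(\theta_0)\|+\|\tk-\theta_0\|\max_ib_i=o_p(n^{1/2}).$$
By (\ref{stab}), $(\lambda n-b_i)\|\delta_i\|\le\|\nabla\phi_i(\tk)\|$. Thus $\max_i\|d_i\|$ and $\max_i\|\delta_i\|$ are $o_p(n^{-1/2})$. The $i$th terms of UACV and CV differ from $\psi_i(\tk)$ by at most $c_i\|d_i\|/\lambda$ and $c_i\|\delta_i\|$ respectively. Writing $T$ for either criterion, we get $T=\Psi(\tk)+o_p(n^{-1/2})$.

We now repeat the device of section \ref{core} at $\theta_0$. Put
$$w=H_0^{-1}\nabla R(\theta_0),\qquad\xi(y)=\psi(\theta_0,y)-w^T\nabla\phi(\theta_0,y).$$
Consider the functions $\Psi-w^T\nabla\Phi$ and $\Psi-R$. By the law of large numbers, the gradient of each is $o_p(1)$ at $\theta_0$ and has Lipschitz constant $O_p(1)$ on $U$. By the mean value theorem, each function changes by $o_p(n^{-1/2})$ between $\theta_0$ and $\tk$. Since $\nabla\Phi(\tk)=0$, this reads
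\begin{align}
T-R(\theta_0)&=\avg\{\xi_i-R(\theta_0)\}+o_p(n^{-1/2}),\label{lin1}\\
T-R(\tk)&=\avg\{\psi_i(\theta_0)-R(\theta_0)\}+o_p(n^{-1/2}).\label{lin2}
\end{align}
The summands are iid, centered and square integrable, so the central limit theorem applies. By subtraction, $n^{1/2}\{R(\tk)-R(\theta_0)\}$ also has a centered normal limit. If this sequence is uniformly integrable, its mean therefore tends to zero. This gives the second result.

\begin{theorem}\label{th2}
Assume A1 and A2, and let $\psi(\theta_0,Y)$ and $\nabla\phi(\theta_0,Y)$ be square integrable. For $T=\UACV$ or $T=\CV$,
$$n^{1/2}\{T-R(\theta_0)\}\xrightarrow{D}\mathcal N(0,\sigma^2),\qquad n^{1/2}\{T-R(\tk)\}\xrightarrow{D}\mathcal N(0,\kappa^2),$$
where $\sigma^2=\var\,\xi(Y)$ and $\kappa^2=\var\,\psi(\theta_0,Y)$. If $n^{1/2}\{R(\tk)-R(\theta_0)\}$ is uniformly integrable, $R(\theta_0)$ may be replaced by the expected risk $\ER=\E R(\tk)$.
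\end{theorem}

The variance $\sigma^2$ agrees with Proposition 4 of \citet{Austern}. Limit theorems for CV with a random centering are given in that paper and by \citet{Bayle}.

\citet{CPSL} give the variance $\kappa^2$ for the centerings $R(\theta_0)$ and $\ER$. Theorem \ref{th2} returns this value when $\nabla R(\theta_0)=0$. This is the case if $\psi=\phi$, or if $g^{\theta_0}$ is the true density and $\psi$ is a proper scoring rule. In general the two variances differ. For example, let $Y\sim\mathcal N(0,1)$, $\phi=(y-\theta)^2/2$ and $\psi=(y-\theta+1)^2/2$. Then $\theta_0=0$, $w=-1$ and $\xi(y)=(y^2+1)/2$, so $\sigma^2=1/2$ whereas $\kappa^2=3/2$.

Consider finally a second estimator, computed on the same sample and satisfying the same assumptions, and mark its quantities with a prime. Let $D=\UACV-\UACV'$. Subtracting the two versions of (\ref{lin1}), and those of (\ref{lin2}), shows that Theorem \ref{th2} holds for $D$ and the differences of risks, with variances
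$$\tau^2=\var\{\xi(Y)-\xi'(Y)\},\qquad\omega^2=\var\{\psi(\theta_0,Y)-\psi'(\theta_0',Y)\}$$
in place of $\sigma^2$ and $\kappa^2$.

To estimate these, put $\hat w=H^{-1}\nabla\Psi(\tk)$, which tends to $w$ in probability, and $\hat\xi_i=\psi_i(\tk)-\hat w^T\nabla\phi_i(\tk)$. On $\Omega_n$, both $|\hat\xi_i-\xi_i|$ and $|\psi_i(\tk)-\psi_i(\theta_0)|$ are at most
$$(c_i+\|\hat w\|b_i)\|\tk-\theta_0\|+\|\hat w-w\|\,\|\nabla\phi_i(\theta_0)\|.$$
The empirical mean square of this bound is $o_p(1)$, because
$$\sum_i(b_i+c_i)^2\le\max_i(b_i+c_i)\sum_i(b_i+c_i)=o_p(n^2).$$
The empirical variances $\hat\tau^2$ of $\hat\xi_i-\hat\xi_i'$ and $\hat\omega^2$ of $\psi_i(\tk)-\psi_i'(\tk')$ are therefore consistent.

Let $q$ be the standard normal quantile of order $1-\alpha/2$. If $\omega>0$, the original tracking interval $D\pm q\hat\omega n^{-1/2}$ has asymptotic coverage $1-\alpha$ for $R(\tk)-R'(\tk')$. If $\tau>0$, the interval $D\pm q\hat\tau n^{-1/2}$ has this coverage for $R(\theta_0)-R'(\theta_0')$. It also has it for $\ER-\ER'$ when both estimators satisfy the uniform integrability condition.

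\section{Conclusion}

CV and UACV are averages of the same functions $L_i$, evaluated at the leave-one-out estimators and at the full-sample estimator respectively. By (\ref{mvt}), each error is then a product of two factors of order $1/n$. The proof of Theorem \ref{th1} needs no expansion of an estimator, no asymptotic normality, no intermediate Newton criterion and no comparison of inverse matrices. Its only probabilistic tools are the ordinary law of large numbers and Markov's inequality. As in the original work, the number of parameters is fixed and the losses are smooth near the limit.

\end{document}
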